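\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\hn}[1]{\|#1\|_{1/2}^{1/2}}
\newcommand{\Nb}{\overline{N}}
\newcommand{\cb}{\overline{\chi}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\head}[1]{\medskip\noindent{\sffamily\bfseries #1}\ \ }

\title{Polynomial-Time Quantum Algorithms for the Trace Norm of Matrix Product Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix product operators (MPOs) describe mixed states of $n$ qudits with a number of parameters linear in $n$, and the Frobenius distance between two of them follows from one contraction. The trace distance, the fidelity and the negativity are instead trace norms of exponentially large matrices, and no efficient method with a general guarantee has been available for them. This is one reason why MPO tomography is commonly analyzed in the Frobenius norm, although perfectly distinguishable states can be exponentially close in that norm.

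We give a quantum algorithm that approximates the trace norm of \emph{every} MPO of bond dimension $r$ and local dimension $d$ to \emph{relative} error $\epsilon$ in time $n^{O(\log r)}\operatorname{poly}(d,1/\epsilon)$. The time is polynomial for each fixed bond dimension, and nothing is assumed about positivity, rank, conditioning or decay of correlations. Within the same time we construct a circuit for the optimal measurement between two MPO states, and estimate their fidelity, the logarithmic negativity across any bipartition, and the distance of an MPO from the physical states. We also show that a classical counterpart is unlikely. For commuting states of constant bond dimension, telling trace distance at most $0.01$ from at least $0.99$ is hard for the one-clean-qubit model.
\end{abstract}

\section{Introduction}

An operator $X$ on a chain of $n$ qudits of dimension $d$ is a matrix product operator (MPO) of bond dimension $r$ if its entries can be written as
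\begin{equation}\label{eq:mpo}
X(i_1\cdots i_n,j_1\cdots j_n)=X_1^{i_1,j_1}X_2^{i_2,j_2}\cdots X_n^{i_n,j_n},
\end{equation}
where each factor has at most $r$ rows and columns \cite{VGC,Ose}. We call a density matrix of this form an MPO state. Such states are a standard model for thermal and noisy systems in one dimension. Qin \emph{et al.} showed that they can be recovered from polynomially many copies \cite{Qin1}, and then from a number of copies nearly proportional to the number of parameters \cite{Qin2}.

These guarantees hold in the Frobenius norm. One justification offered in \cite{Qin2} is computational: this norm is easy to evaluate for MPOs, whereas no efficient method was known for their trace distance or fidelity. The choice has a cost. The states $(I\pm\sigma_z^{\otimes n})/2^n$ have bond dimension two and orthogonal supports, yet their Frobenius distance is $2^{1-n/2}$. It is the trace norm that determines how well two states can be distinguished \cite{Hel}. It also gives the negativity of a state \cite{VW} and the fidelity of two purified states \cite{Uhl}, and it measures how far a reconstructed MPO is from being positive, a property that is NP-hard to decide exactly \cite{KGE}.

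Several special cases are understood. Hauru and Vidal \cite{HV} compute fidelities between marginals of matrix product states (MPSs) on a contiguous region, where the marginals have small rank. For mixed states, Liu and Zou \cite{LZ} obtain certified variational bounds on the fidelity, and Lee and Moon \cite{LM} estimate trace norms by a tensor network method. Neither is known to reach a prescribed accuracy in polynomial time on all inputs. For product states, He \emph{et al.} \cite{He} approximate the trace distance within a constant factor and prove that exact evaluation is \#P-hard. For classical distributions given by nonnegative weighted tree automata, Bhattacharyya \emph{et al.} \cite{BCFM} approximate the total variation distance to any relative error. Access to a quantum computer does not by itself settle the matter: for states given by preparation circuits, even a constant additive approximation of the trace distance is complete for quantum statistical zero knowledge \cite{Wat}.

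\subsection{Main contributions}

We study two questions.
\begin{enumerate}
\item \emph{Is bounded bond dimension alone enough to approximate the trace norm of an MPO in polynomial time?}
\item \emph{Can the measurement that attains this norm be carried out just as efficiently?}
\end{enumerate}
On a quantum computer, the answer to both is yes. Table~\ref{tab} compares our result with earlier work.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Polynomial-time guarantees for the trace distance and fidelity of succinctly described states.}
\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
Work & Input & Guarantee & Computer\\ \hline
\cite{HV} & contiguous marginals of MPSs & exact fidelity & classical\\ \hline
\cite{LZ} & matrix product density operators & upper and lower bounds & classical\\ \hline
\cite{He} & product states & constant factor & classical\\ \hline
\cite{BCFM} & distributions from nonnegative tree automata & factor $1\pm\epsilon$ & classical\\ \hline
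Theorem~\ref{thm:norm} & all MPOs of fixed bond dimension & factor $1\pm\epsilon$ & quantum\\ \hline
\end{tabular}
\end{table}

\emph{Our first contribution, stated in Section~\ref{sec:main}, is an algorithm for the trace norm of an arbitrary MPO, together with a circuit that attains it.} The error is relative, so the result remains informative for exponentially small distances and exponentially large negativities. We complement it with a hardness theorem. Unless the one-clean-qubit model \cite{KL} can be simulated classically, no classical polynomial-time algorithm approximates the trace distance of MPO states within any constant factor.

\emph{Our second contribution, developed in Sections~\ref{sec:enc} and~\ref{sec:alg}, is the data structure behind these results.} The singular values that contribute to $\|X\|_1$ can be exponentially smaller than $\|X\|$, so polynomial approximation of $|x|$ does not reach them. We embed $X$ isometrically into a larger space in which an explicit register records the scale of each vector. The operator is then approximately local in this register, and each scale can be treated in a window of polynomial dynamic range. The embedding is built on a binary tree over the chain. The main step is an exact circuit that corrects the recorded scales after two blocks are merged, and we analyze it with a weighted Schatten-$1/2$ potential.

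Several ingredients have precedents. Merging blocks along a tree with amplitude amplification is how Styliaris, Trivedi and Cirac \cite{STC} implement well-conditioned matrix product unitaries. Rescaling a subspace by a density adapted to it goes back to Lewis \cite{Lew}, and a version for the trace norm appears in \cite{NPS}. Our alternation between rescaling and changing the basis is modeled on the iteration for Lewis weights \cite{CP}. The closest classical algorithm is the bottom-up compression of \cite{BCFM}, which has no direct quantum analogue because noncommuting operators share no sample space. Our circuits use the tools of \cite{GSLW}.

\subsection{Notation}

We write $\|A\|$, $\|A\|_F$ and $\|A\|_p=(\sum_i s_i(A)^p)^{1/p}$ for the spectral, Frobenius and Schatten norms, and $\|c\|$ for the Euclidean norm of a vector. For $p=1/2$ we use the standard inequalities \cite{McC}
\begin{equation}\label{eq:half}
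\hn{A+B}\le\hn{A}+\hn{B},\qquad \|AB\|_{1/2}\le\|A\|_1\|B\|_1 .
\end{equation}
The trace distance is $\frac12\|\rho-\sigma\|_1$ and the fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Vectorization satisfies $\vc(AXB^\top)=(A\otimes B)\vc(X)$. Tensor factors equal to the identity are often omitted.

The factors in \eqref{eq:mpo} have entries whose real and imaginary parts are rationals of at most $b$ bits. By padding, we assume $n,r,d\ge2$ and that $d$ is a power of two. Throughout,
\begin{equation}\label{eq:const}
R=(4r)^4,\qquad m=R^5+1,\qquad q=m^2 .
\end{equation}
Note that $m$ is odd. The relation $x\lesssim y$ means $x\le R^Cy$ for an absolute constant $C$. It thus hides a fixed polynomial in $r$, and in particular $q\lesssim1$. It never hides a dependence on $n$, $d$ or $\epsilon$.

\section{Graded Encodings of Operators}
\label{sec:enc}

\head{Block encodings}
A circuit $U$ is a block encoding of a matrix $A$ with normalization $\alpha$ if $(\bra0\otimes I)U(\ket0\otimes I)=A/\alpha$. The two ancilla registers may differ in size, so $A$ may be rectangular or a vector. We use the following facts from \cite[Secs.~3--5]{GSLW}. The first two involve no approximation.
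\begin{itemize}
\item[(F1)] An explicit matrix of dimension $t$ has a block encoding with $O(t^2)$ gates and any normalization at least its spectral norm. Adjoints and complex conjugates keep the normalization. Products and tensor products multiply normalizations, and sums add them. Each operation makes one call, possibly controlled, to each operand.
\item[(F2)] Let $Z$ have normalization $1$, and write $Z^\dagger Z=\sin^2\Phi$ with $0\preceq\Phi\preceq\pi/2$. With $t$ calls one obtains a block encoding with normalization $1$ of $\cos(t\Phi)$ for even $t$, and of $Z\sin(t\Phi)/\sin\Phi$ for odd $t$.
\item[(F3)] Let $H$ be Hermitian with normalization $\alpha$, and let $f$ be a bounded, efficiently computable real function with Lipschitz constant $\Lambda$. An operator within $\xi$ of $f(H)$ has a block encoding with normalization $4\sup|f|$ that uses $\operatorname{poly}(\alpha,\Lambda,1/\xi)$ calls. It suffices that $H$ be encoded up to an inverse polynomial error. (The approximating polynomial comes from Jackson's theorem.)
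\item[(F4)] An isometry that is block encoded up to error $\xi$ with constant normalization can be implemented up to error $O(\xi)$ with $O(1)$ calls.
\end{itemize}
We analyze circuits with exact two-qubit gates. The gates are rounded only when a finished circuit is run, and these errors add over the gates.

\head{Graded encodings}
We encode a whole space of operators at once, because a block of the chain has open bonds.

\begin{defi}\label{def}
Let $\V\ne\{0\}$ be a real vector space of Hermitian operators. A \emph{graded encoding} of $\V$ consists of a basis $l_1,\dots,l_s$ with $s\le R$, a rational number $\theta>0$, and the following circuits.
\begin{enumerate}
\item A circuit for an isometry $E$ into a space of qubits. Some of these qubits form the \emph{grade register}, which has values $0,\dots,K-1$ with $K\ge2$. Let $P_k$ project onto grade $k$, with $P_k=0$ for all other $k\in\Z$. Put
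\[
\theta_k=\theta q^k,\quad D=\sum_k\theta_kP_k,\quad L_a=El_aE^\dagger,\quad T_a=D^{-1/2}L_aD^{-1/2},\quad T_a^{(j)}=\sum_kP_{k+j}T_aP_k .
\]
\item For each $a$, an exact block encoding with normalization $1$ of
\[
Z_a=\sum_{j=0}^{K-1}\omega_j\ket j\otimes T_a^{(j)},\qquad \omega_j=1+j .
\]
\item An exact block encoding, with some normalization $\nu\le3\|\Psi\|$, of the vector
\[
\Psi=\sum_a\ket a\otimes\Psi_a,\qquad \Psi_a=\vc(D^{-1/4}L_aD^{-1/4}).
\]
\end{enumerate}
Its \emph{size} is the largest of $K^6$, the number of gates and the number of qubits.
\end{defi}

The operator $T_a^{(j)}$ raises the grade by $j$, and $T_a^{(-j)}=T_a^{(j)\dagger}$. For $c\in\R^s$ write $L(c)=\sum_ac_aL_a$, and define $T(c)$ and $\Psi(c)$ in the same way.

Since $\|Z_a\|\le1$, the recorded scales $\theta_k$ are never too small. They may be far too large, which we measure by the potential
\[
N(L)=\sum_kN_k(L),\qquad N_k(L)=\theta_k^{1/2}\hn{LP_k}.
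\]
For example, an eigenvector of grade $k$ with eigenvalue $\lambda$ contributes $\sqrt{\theta_k|\lambda|}$, which is comparable to $|\lambda|$ only if $\theta_k$ is. Define
\[
\Nb=\max_{\|c\|=1}N(L(c)),\quad A_{\max}=\max_{\|c\|=1}\|L(c)\|_1,\quad A_{\min}=\min_{\|c\|=1}\|L(c)\|_1,\quad \chi=\frac{\Nb}{A_{\min}} .
\]
We call $\chi$ the \emph{distortion}. It is small when the scales are accurate and the basis is well conditioned in the trace norm.

\begin{lemma}\label{lem:basic}
Let $\|c\|=1$ and $L=L(c)$. Then $T(c)$ has a block encoding with normalization $3R$, and
\begin{gather}
\|L\|_1\le\sum_k\|LP_k\|_1\lesssim N(L),\label{eq:b1}\\
\frac{\|L\|_1^3}{N(L)^2}\lesssim\|\Psi(c)\|^2\lesssim\|L\|_1 .\label{eq:b2}
\end{gather}
\end{lemma}

Appendix~\ref{app:basic} contains the proof. The next lemma shows that the spectrum of $L$ near $\theta_k$ is determined by the grades near $k$. For an integer $w\ge1$ let
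\[
Q_k=\sum_{|i|\le w}P_{k+i},\qquad L_{[k]}=Q_kLQ_k .
\]

\begin{lemma}[Locality in the grade]\label{lem:local}
Let $f:\R\to\R$ vanish outside $[-4q,4q]$ and have Lipschitz constant $\lesssim1$. For $\|c\|=1$ and $L=L(c)$,
\[
\sum_{k\in\Z}\theta_k\big\|f(L/\theta_k)-f(L_{[k]}/\theta_k)\big\|_F^2\lesssim q^{-w/4}N(L).
\]
\end{lemma}

The proof, in Appendix~\ref{app:local}, uses that lower grades contribute small entries and higher grades contribute a perturbation of small effective rank. The error is polynomially small in the dynamic range $q^{2w}$ of a window, which is why the final cost is polynomial in $1/\epsilon$.

\section{Trace Norm of Matrix Product Operators}
\label{sec:main}

We call a quantum algorithm \emph{efficient} if, given the factors of its input and $\epsilon\in(0,1)$, it succeeds with probability at least $0.99$ in time
\begin{equation}\label{eq:time}
n^{O(\log r)}\operatorname{poly}(d,b,1/\epsilon).
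\end{equation}
This is polynomial for fixed $r$ and quasi-polynomial for $r=\operatorname{poly}(n)$. Section~\ref{sec:alg} shows how to find a graded encoding with $\chi\lesssim1$ efficiently. Here we state what follows from it.

\head{Main results}
Summing the contributions of all windows gives the trace norm.

\begin{theorem}[Trace norm]\label{thm:norm}
There is an efficient quantum algorithm that, for any MPO $X$, outputs a number $\widehat A$ with
\[
(1-\epsilon)\|X\|_1\le\widehat A\le(1+\epsilon)\|X\|_1 .
\]
\end{theorem}

See Appendix~\ref{app:norm} for the proof. A running time polynomial in $\log(1/\epsilon)$ would give exact values for rational diagonal product states, and so would solve the \#P-hard problem of \cite{He}.

Testing the windows one after another, from the largest scale down, measures the sign of $X$. A similar descent through scales is used in variable-time algorithms \cite{Amb}.

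\begin{theorem}[Optimal measurement]\label{thm:meas}
There is an efficient quantum algorithm that, for any Hermitian MPO $X$, outputs a circuit for a measurement with outcomes $\pm1$ whose observable $O$ satisfies
\[
\tr(OX)\ge(1-\epsilon)\|X\|_1 .
\]
For a general MPO $X$, it outputs a block encoding with normalization $1$ of an operator $W$ with $\operatorname{Re}\tr(WX)\ge(1-\epsilon)\|X\|_1$.
\end{theorem}

Here $O$ is the difference of the two POVM elements. The proof is in Appendix~\ref{app:meas}.

The fidelity needs a separate argument, because an MPO state need not have a purification of small bond dimension \cite{DSPC}. We give it in Appendix~\ref{app:fid}.

\begin{theorem}[Fidelity]\label{thm:fid}
There is an efficient quantum algorithm that estimates $F(\rho,\sigma)$ to additive error $\epsilon$ for any two MPO states $\rho,\sigma$.
\end{theorem}

\head{Applications}
Since Theorems~\ref{thm:norm} and~\ref{thm:meas} do not require positivity, they apply to differences, partial transposes and unphysical estimates.

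\begin{cor}\label{cor}
Each of the following tasks has an efficient quantum algorithm.
\begin{enumerate}
\item Given MPO states $\rho,\sigma$, estimate their trace distance to relative error $\epsilon$, and find a circuit that distinguishes them with at least $1-\epsilon$ times the optimal bias.
\item Given an MPO state $\rho$ and any set $S$ of sites, estimate the logarithmic negativity $\log\|\rho^{\top_S}\|_1$ to additive error $\epsilon$.
\item Given a Hermitian MPO $X$ of unit trace, estimate $\min_\rho\|X-\rho\|_1$ over all density matrices $\rho$, with error at most $\epsilon\|X\|_1$.
\item Given MPSs $\psi,\phi$ of bond dimension $r$ and any set $S$ of sites, estimate the fidelity $F$ of their marginals outside $S$ to relative error $\epsilon$. Also find a circuit $U$ on $S$ and ancillas with $|\bra{\phi,0}U\ket{\psi,0}|\ge(1-\epsilon)F$.
\end{enumerate}
\end{cor}

\begin{proof}
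The operators $\rho-\sigma$ and $\rho^{\top_S}$ have bond dimensions at most $2r$ and $r$, which gives the first two items. In the third, the minimum equals $\|X\|_1-1$. The triangle inequality gives the lower bound, and the normalized positive part of $X$ attains it. For the fourth, take $X=\tr_{S^c}\ket\psi\bra\phi$. It has bond dimension at most $r^2$ and satisfies $\tr(WX)=\bra\phi W\ket\psi$, and $\|X\|_1=F$ by Uhlmann's theorem \cite{Uhl}.
\end{proof}

The third item applies to the least-squares estimator of \cite{Qin2}, which is Hermitian with unit trace but need not be positive. Although positivity is NP-hard to decide \cite{KGE}, a quantum computer can efficiently tell a physical MPO from one that is inverse-polynomially far from every physical state.

\head{Lower bound}
In the \emph{normalized trace problem} one is given a circuit $U$ on $u$ qubits, a threshold $t$, and an inverse polynomial gap $\delta$. One must decide whether $p=(1+2^{-u}\operatorname{Re}\tr U)/2$ satisfies $p\le t-\delta$ (yes) or $p\ge t+\delta$ (no). This problem is complete for the one-clean-qubit class DQC1 \cite{KL,SJ} and is believed to be classically intractable.

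\begin{theorem}[Hardness at constant accuracy]\label{thm:hard}
Fix $\zeta\in(0,1/2)$. A classical polynomial-time algorithm maps each instance of the normalized trace problem to two commuting MPO states with $d=4$ and $r\le194$. Their trace distance is at least $1-\zeta$ for yes instances and at most $\zeta$ for no instances.
\end{theorem}

The proof, in Appendix~\ref{app:hard}, adapts the clock construction \cite{KSV}, which was used for DQC1-hardness of spectral sums in \cite{Bra,CM}. What is added here is constant bond dimension together with a constant gap. In particular, the constant-factor algorithm of \cite{He} cannot be extended from product states to MPO states unless DQC1 is classically simulable.

\section{Constructing Graded Encodings}
\label{sec:alg}

We build the encoding from single sites upward. Some steps run the current circuits to estimate classical numbers, and the lemmas below assume that these estimates succeed.

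\head{Merging}
The operators of a block are linear combinations of tensor products of the operators of its two halves.

\begin{lemma}\label{lem:merge}
(i) Let two encodings have bases $(l_a)_{a\le s}$ and $(l'_{a'})_{a'\le s'}$ with $ss'\le R$, and distortions $\chi$ and $\chi'$. One can construct an encoding with basis $(l_a\otimes l'_{a'})$, distortion $\lesssim\chi\chi'$, and size $\lesssim$ the larger of the two sizes.

(ii) Let an encoding have distortion at most a known $\cb\ge1$, and let $B\in\mathbb{Q}^{s\times s'}$, $s'\le s$, have singular values in $[1/\beta,1]$. One can construct an encoding with basis $(\sum_aB_{aa'}l_a)_{a'\le s'}$ and distortion $\lesssim\beta\cb$. The size grows by a factor $(R\beta\cb)^{O(1)}$.
\end{lemma}

The proof is in Appendix~\ref{app:merge}. Merging squares the distortion, so merging alone would make it exponential in $n$. The next two steps bring it back down.

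\head{Regrading}
We test coherently whether the operators $Z_a$ are large on the current vector. If they are, we raise its scale, and otherwise we lower it. The test is an isometry, so it preserves every trace norm exactly, however imperfect it is as a test.

\begin{lemma}\label{lem:regrade}
Any encoding can be converted into one with the same basis whose potential $\Nb'$ satisfies
\[
\Nb'\le\Nb/R+R^{C}A_{\max}
\]
for an absolute constant $C$. The size grows by a factor $\lesssim1$.
\end{lemma}

Appendix~\ref{app:regrade} gives the circuit and its analysis. It matters that the new block encodings are exact. An approximation would cost a factor depending on the precision at each of the $\log n$ levels, and the total would not be polynomial.

\head{Reconditioning}
Once the scales are accurate, \eqref{eq:b2} shows that the Gram matrix of the vectors $\Psi_a$ is a rough proxy for the trace norm on $\V$. We can measure this matrix and use it to improve the basis.

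\begin{lemma}\label{lem:recond}
There is an absolute constant $C_*$ such that any encoding with distortion at most a known $\cb\ge1$ can be converted into an encoding of the same space with distortion at most $R^{C_*}$. The size grows by a factor $(R\cb)^{O(1)}$.
\end{lemma}

The proof is in Appendix~\ref{app:recond}. We apply Lemmas~\ref{lem:merge} and~\ref{lem:recond} at every node of a balanced binary tree. In the following statement, matrices with operator entries are multiplied by taking tensor products of their entries.

\begin{theorem}\label{thm:enc}
Let $M_1,\dots,M_n$ be matrices with at most $4r$ rows and columns whose entries are Hermitian $d\times d$ matrices with $b$-bit rational data. Let $\V$ be the real span of the entries of $M_1\cdots M_n$. An efficient quantum algorithm either reports that $\V=\{0\}$, or outputs a graded encoding of $\V$ with $\chi\lesssim1$ and size $n^{O(\log r)}\operatorname{poly}(d)$. In the second case it also outputs the exact coordinates of these entries in the basis, and an estimate of $\nu$ with relative error $\epsilon$.
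\end{theorem}

Appendix~\ref{app:enc} completes the proof.

\section{Conclusion}

For fixed bond dimension, a quantum computer can approximate the trace norm of any MPO to any inverse polynomial relative error in polynomial time, and can implement a measurement that nearly attains it. MPO states can therefore be compared in the trace distance and fidelity without the low-rank assumption needed to pass through the Frobenius norm. The same comparison is classically intractable if DQC1 is.

The exponents are large, and the algorithm is not meant for present hardware. It takes the MPO as input and does not address finding it from measurement data. We do not know whether the time can be made polynomial in $n$ and $r$ jointly, or whether the problem for fixed $r$ can be solved with one clean qubit.

\begin{thebibliography}{99}
\bibitem{VGC} F. Verstraete, J. J. Garc\'ia-Ripoll, and J. I. Cirac, ``Matrix product density operators: Simulation of finite-temperature and dissipative systems,'' \emph{Phys. Rev. Lett.}, vol. 93, 207204, 2004.
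\bibitem{Ose} I. V. Oseledets, ``Tensor-train decomposition,'' \emph{SIAM J. Sci. Comput.}, vol. 33, pp. 2295--2317, 2011.
\bibitem{Qin1} Z. Qin, C. Jameson, Z. Gong, M. B. Wakin, and Z. Zhu, ``Quantum state tomography for matrix product density operators,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, p. 5030, 2024.
\bibitem{Qin2} Z. Qin, C. Jameson, A. Goldar, M. B. Wakin, Z. Gong, and Z. Zhu, ``Sample-efficient quantum state tomography for structured quantum states in one dimension,'' arXiv:2410.02583, 2024.
\bibitem{Hel} C. W. Helstrom, ``Quantum detection and estimation theory,'' \emph{J. Stat. Phys.}, vol. 1, pp. 231--252, 1969.
\bibitem{VW} G. Vidal and R. F. Werner, ``Computable measure of entanglement,'' \emph{Phys. Rev. A}, vol. 65, 032314, 2002.
\bibitem{Uhl} A. Uhlmann, ``The `transition probability' in the state space of a $*$-algebra,'' \emph{Rep. Math. Phys.}, vol. 9, pp. 273--279, 1976.
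\bibitem{KGE} M. Kliesch, D. Gross, and J. Eisert, ``Matrix-product operators and states: NP-hardness and undecidability,'' \emph{Phys. Rev. Lett.}, vol. 113, 160503, 2014.
\bibitem{HV} M. Hauru and G. Vidal, ``Uhlmann fidelities from tensor networks,'' arXiv:1807.01640, 2018.
\bibitem{LZ} Y. Liu and Y. Zou, ``Polynomial-time certification of fidelity for many-body mixed states and mixed-state universality classes,'' arXiv:2601.13333, 2026.
\bibitem{LM} S. Lee and E.-G. Moon, ``Tensor-network algorithm for many-body trace norms,'' arXiv:2606.11882, 2026.
\bibitem{He} K. He, D. Myrisiotis, J. Nie, and Z. Wan, ``Approximating the trace distance between product quantum states,'' arXiv:2608.01841, 2026.
\bibitem{BCFM} A. Bhattacharyya, G. Cormode, Y. Fu, and K. S. Meel, ``Total variation distance estimation through domain reduction,'' arXiv:2609.18707, 2026.
\bibitem{Wat} J. Watrous, ``Limits on the power of quantum statistical zero-knowledge,'' in \emph{Proc. FOCS}, 2002.
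\bibitem{KL} E. Knill and R. Laflamme, ``Power of one bit of quantum information,'' \emph{Phys. Rev. Lett.}, vol. 81, p. 5672, 1998.
\bibitem{STC} G. Styliaris, R. Trivedi, and J. I. Cirac, ``Quantum circuit complexity of matrix-product unitaries,'' arXiv:2508.08160, 2025.
\bibitem{Lew} D. R. Lewis, ``Finite dimensional subspaces of $L_p$,'' \emph{Studia Math.}, vol. 63, pp. 207--212, 1978.
\bibitem{NPS} A. Naor, G. Pisier, and G. Schechtman, ``Impossibility of dimension reduction in the nuclear norm,'' in \emph{Proc. SODA}, 2018.
\bibitem{CP} M. B. Cohen and R. Peng, ``$\ell_p$ row sampling by Lewis weights,'' in \emph{Proc. STOC}, 2015.
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, ``Quantum singular value transformation and beyond: Exponential improvements for quantum matrix arithmetics,'' in \emph{Proc. STOC}, 2019. Section numbers refer to arXiv:1806.01838.
\bibitem{McC} C. A. McCarthy, ``$c_p$,'' \emph{Israel J. Math.}, vol. 5, pp. 249--271, 1967.
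\bibitem{Amb} A. Ambainis, ``Variable time amplitude amplification and quantum algorithms for linear algebra problems,'' in \emph{Proc. STACS}, 2012.
\bibitem{DSPC} G. De las Cuevas, N. Schuch, D. P\'erez-Garc\'ia, and J. I. Cirac, ``Purifications of multipartite states: Limitations and constructive methods,'' arXiv:1308.1914, 2013.
\bibitem{SJ} P. W. Shor and S. P. Jordan, ``Estimating Jones polynomials is a complete problem for one clean qubit,'' \emph{Quantum Inf. Comput.}, vol. 8, pp. 681--714, 2008.
\bibitem{KSV} A. Kitaev, A. Shen, and M. Vyalyi, \emph{Classical and Quantum Computation}. American Mathematical Society, 2002.
\bibitem{Bra} F. G. S. L. Brand\~ao, ``Entanglement theory and the quantum simulation of many-body physics,'' Ph.D. thesis, Imperial College London, 2008.
\bibitem{CM} C. Cade and A. Montanaro, ``The quantum complexity of computing Schatten $p$-norms,'' in \emph{Proc. TQC}, 2018.
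\bibitem{FvG} C. A. Fuchs and J. van de Graaf, ``Cryptographic distinguishability measures for quantum-mechanical states,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, pp. 1216--1227, 1999.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:basic}}
\label{app:basic}

\begin{proof}
We have
\[
T_a=\Big(\sum_{j\ge0}\omega_j^{-1}\bra j\Big)Z_a+Z_a^\dagger\Big(\sum_{j\ge1}\omega_j^{-1}\ket j\Big).
\]
Since $\sum_{j\ge0}\omega_j^{-2}\le\pi^2/6$, (F1) gives normalization $3$ for $T_a$, and hence $3R$ for $T(c)$.

Write $L_{k'k}=P_{k'}LP_k$. Then $\|L_{k'k}\|\le3R(\theta_k\theta_{k'})^{1/2}$. Since $L$ is Hermitian, we also have
\[
\hn{L_{k'k}}=\hn{L_{kk'}}\le\hn{LP_{k'}}=\theta_{k'}^{-1/2}N_{k'}(L).
\]
Combining the two bounds gives, for $1/2\le p\le2$,
\begin{equation}\label{eq:block}
\|L_{k'k}\|_p^p=\|L_{kk'}\|_p^p\lesssim(\theta_k\theta_{k'})^{(2p-1)/4}\,\theta_{k'}^{-1/2}N_{k'}(L).
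\end{equation}
We always apply this with $k'\ge k$. Taking $p=1$ and $p=1/2$ shows that both $\|L_{k'k}\|_1$ and $(\theta_k\theta_{k'})^{1/4}\hn{L_{k'k}}$ are $\lesssim q^{-(k'-k)/4}N_{k'}(L)$. Summing the geometric series,
\begin{equation}\label{eq:sums}
\sum_{k,k'}\|L_{k'k}\|_1\lesssim N(L),\qquad
\sum_{k,k'}(\theta_k\theta_{k'})^{1/4}\hn{L_{k'k}}\lesssim N(L).
\end{equation}
The first bound proves \eqref{eq:b1}. Next,
\[
\|\Psi(c)\|^2=\sum_{k,k'}(\theta_k\theta_{k'})^{-1/2}\|L_{k'k}\|_F^2=\tr(T(c)L)\le3R\|L\|_1 .
\]
Finally, write each singular value $x$ of $L_{k'k}$ as $(vx^{1/2})^{2/3}(v^{-2}x^2)^{1/3}$ with $v=(\theta_k\theta_{k'})^{1/4}$. H\"older's inequality and \eqref{eq:sums} give
\[
\|L\|_1\le\sum_{k,k'}\|L_{k'k}\|_1\lesssim N(L)^{2/3}\|\Psi(c)\|^{2/3},
\]
which completes the proof of \eqref{eq:b2}.
\end{proof}

\section{Proof of Lemma \ref{lem:local}}
\label{app:local}

\begin{proof}
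Let $\dd$ be the subadditive functional of Lemma~\ref{lem:pert} in Appendix~\ref{app:aux}. By that lemma it suffices to prove
\begin{equation}\label{eq:dsum}
\Big(\sum_{k\in\Z}\theta_k\,\dd\big((L-L_{[k]})/\theta_k\big)^2\Big)^{1/2}\lesssim q^{-w/8}N(L)^{1/2}.
\end{equation}
The difference $L-L_{[k]}$ is the sum of the blocks $L_{k+i,k+i'}$ with $\mu:=\max(|i|,|i'|)>w$. Fix such a pair. Taking adjoints if necessary, assume $i\ge i'$, so that $\mu=\max(i,-i')$. Lemma~\ref{lem:pert} and \eqref{eq:block} give
\[
\theta_k\,\dd(L_{k+i,k+i'}/\theta_k)^2\le2\theta_k^{1-p}\|L_{k+i,k+i'}\|_p^p\lesssim q^{(i+i')(2p-1)/4-i/2}N_{k+i}(L).
\]
If $\mu=i$, take $p=1/2$, for which the exponent is $-\mu/2$. If $\mu=-i'$, take $p=2$, for which the exponent is $(i+3i')/4\le-\mu/2$. In both cases the sum over $k$ is $\lesssim q^{-\mu/2}N(L)$.

There are $8\mu$ pairs for each value of $\mu$. By subadditivity and Minkowski's inequality, the left side of \eqref{eq:dsum} is
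\[
\lesssim\sum_{\mu>w}8\mu\,q^{-\mu/4}N(L)^{1/2}\lesssim q^{-w/8}N(L)^{1/2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:norm}}
\label{app:norm}

\begin{proof}
\emph{Step 1: Reduction to an encoding.}
View the $\ell$-th factor of an MPO $X$ as a matrix whose entries are $d\times d$ operators. Write it as $A_\ell+\mathrm{i}B_\ell$, where $A_\ell$ and $B_\ell$ have Hermitian entries, and set
\[
M_\ell=\begin{bmatrix}A_\ell&-B_\ell\\B_\ell&A_\ell\end{bmatrix}.
\]
The first entry of $M_1\cdots M_n$ is $(X+X^\dagger)/2$. If $X$ is not Hermitian, apply this construction to $2\ket0\bra1\otimes X$. The first entry is then the dilation
\begin{equation}\label{eq:dil}
\widetilde X=\ket0\bra1\otimes X+\ket1\bra0\otimes X^\dagger,\qquad\|\widetilde X\|_1=2\|X\|_1 .
\end{equation}
We may therefore assume that $X$ is Hermitian.

Apply Theorem~\ref{thm:enc}. We learn the coordinates of $X$ exactly, so we can detect $X=0$. Otherwise $EXE^\dagger$ is a known positive multiple of $L=L(c)$ with $\|c\|=1$. Since $\chi\lesssim1$, Lemma~\ref{lem:basic} gives
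\begin{equation}\label{eq:good}
\nu^2\lesssim A_{\max}\lesssim\Nb\lesssim A_{\min}\le\|L\|_1 .
\end{equation}

\emph{Step 2: Decomposition into scales.}
Let $h(x)=|x|^{1/2}\cos(\frac\pi2\log_q|x|)$ for $1/q\le|x|\le q$, and $h(x)=0$ otherwise. Then $\sum_{k\in\Z}\theta_kh(\lambda/\theta_k)^2=|\lambda|$ for every real $\lambda$. Hence
\[
\|L\|_1=\sum_{k\in\Z}\theta_k\|h(L/\theta_k)\|_F^2 .
\]
Put $S_w=\sum_k\theta_k\|h(L_{[k]}/\theta_k)\|_F^2$. The Lipschitz constant of $h$ is $\lesssim1$, so Lemma~\ref{lem:local} and \eqref{eq:good} give
\[
\big|S_w^{1/2}-\|L\|_1^{1/2}\big|\lesssim q^{-w/8}\|L\|_1^{1/2}.
\]
We can thus choose $w$ with $q^w=\operatorname{poly}(R,1/\epsilon)$ such that $|S_w-\|L\|_1|\le\epsilon\|L\|_1$. At most $K+2w$ terms of $S_w$ are nonzero.

\emph{Step 3: Estimating each term.}
Let $C_k=Q_k(D/\theta_k)^{1/4}$. This is an explicit diagonal matrix on the grade register, of norm at most $q^{w/4}$. We have
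\begin{equation}\label{eq:access}
L_{[k]}/\theta_k=C_k^2\,T(c)\,C_k^2,\qquad\theta_k^{-1/2}\vc(L_{[k]})=(C_k\otimes C_k)\Psi(c).
\end{equation}
These have block encodings with normalizations $3Rq^w$ and $q^{w/2}\nu$. The function $g(x)=h(x)/x$, with $g(0)=0$, has supremum and Lipschitz constant $\lesssim1$. Moreover,
\[
\theta_k^{1/2}\vc\big(h(L_{[k]}/\theta_k)\big)=\big(g(L_{[k]}/\theta_k)\otimes I\big)\,\theta_k^{-1/2}\vc(L_{[k]}).
\]
By (F3), the $k$-th term of $S_w$ is therefore $\nu^2$, times a known number $\lesssim q^w$, times the probability that a circuit returns all its ancillas to zero. This holds up to any chosen inverse polynomial error in the probability.

Since $\nu^2\lesssim\|L\|_1$, polynomially many runs determine each term to error $\epsilon\|L\|_1/(K+2w)$, given $\nu$. Using the estimate of $\nu$ adds relative error $O(\epsilon)$. Rescaling $\epsilon$ completes the proof.
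\end{proof}

\section{Proof of Theorem \ref{thm:meas}}
\label{app:meas}

\begin{proof}
Let $X$ be Hermitian, and take $L$ as in Appendix~\ref{app:norm}. Our circuit starts by applying $E$, so it suffices to find a measurement for $L$.

Let $\varphi$ be the odd, continuous, piecewise linear function that equals $0$ on $[0,1]$, equals $\pi/2$ on $[2,2q]$, equals $0$ on $[4q,\infty)$, and is linear in between. Set $f_0=\cos\varphi$ and $f_\pm=\sin(\max(\pm\varphi,0))$. Then $f_0^2+f_+^2+f_-^2=1$, so
\[
J_k=\sum_{y\in\{0,+,-\}}\ket y\otimes f_y(L_{[k]}/\theta_k)
\]
is an isometry. The measurement applies $J_k$ for $k=K,K-1,\dots,-w$ and stops at the first outcome $y\ne0$, which is its output. If it never stops, it outputs $+$. Let $\mathcal J$ be the isometry of the whole process and $O$ its observable. Define $J_k^\circ$, $\mathcal J^\circ$ and $O^\circ$ in the same way, with $L$ in place of $L_{[k]}$.

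\emph{Step 1: The ideal process.}
We have $\|L\|\le3R\theta_{K-1}\le\theta_K$. By induction, an eigenvector of $L$ with eigenvalue $\lambda$ reaches step $k$ of the ideal process only if $|\lambda|<2q\theta_k$. Indeed, if also $|\lambda|\ge2\theta_k$, the process stops at that step. Whenever it stops, it outputs the sign of $\lambda$. Therefore
\[
\|L\|_1-\tr(O^\circ L)\le2\!\!\sum_{|\lambda|<2\theta_{-w}}\!\!|\lambda|\le2(2\theta_{-w})^{1/2}\hn{L}\le3q^{-w/2}N(L),
\]
where we used $\hn{L}\le\sum_k\hn{LP_k}\le\theta_0^{-1/2}N(L)$.

\emph{Step 2: Comparison with the actual process.}
Write $\mathcal J-\mathcal J^\circ$ as a telescoping sum. Its $k$-th term consists of the ideal steps before step $k$, then $J_k-J_k^\circ$ on the branch that is still running, and then the actual later steps. Applied to $|L|^{1/2}$, the running branch is $\prod_{k<k'\le K}f_0(L/\theta_{k'})\,|L|^{1/2}$. By Step 1 its spectral norm is at most $(2q\theta_k)^{1/2}$. Hence
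\[
\eta:=\big\|(\mathcal J-\mathcal J^\circ)|L|^{1/2}\big\|_F\le\sum_{k=-w}^K(2q\theta_k)^{1/2}\|J_k-J_k^\circ\|_F\lesssim(K+w)^{1/2}q^{-w/8}N(L)^{1/2}.
\]
The last inequality uses Cauchy--Schwarz and Lemma~\ref{lem:local} for $f_0-1$ and $f_\pm$. Since $L=|L|^{1/2}\operatorname{sgn}(L)|L|^{1/2}$, we have $|\tr((O-O^\circ)L)|\le2\eta\|L\|_1^{1/2}$.

By \eqref{eq:good}, some $w$ with $q^w=\operatorname{poly}(R,K,1/\epsilon)$ gives $\tr(OL)\ge(1-\epsilon/2)\|L\|_1$. By \eqref{eq:access}, (F3) and (F4), a circuit of size \eqref{eq:time} implements $\mathcal J$ to error $\epsilon/4$ in spectral norm. This changes $\tr(OL)$ by at most $\epsilon\|L\|_1/2$.

\emph{Step 3: General $X$.}
Construct $O$ for the dilation \eqref{eq:dil}. Running the measurement coherently, multiplying by its outcome and undoing it gives a block encoding of $O$ with normalization $1$. The block $W=\bra1O\ket0$ satisfies $2\operatorname{Re}\tr(WX)=\tr(O\widetilde X)\ge2(1-\epsilon)\|X\|_1$.
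\end{proof}

\section{Proof of Theorem \ref{thm:fid}}
\label{app:fid}

\begin{proof}
Apply Theorem~\ref{thm:enc} to the direct sums of the matrices $M_\ell$ for $\rho$ and for $\sigma$. Then $E\rho E^\dagger=\lambda L$ and $E\sigma E^\dagger=\lambda'L'$, where $L,L'\succeq0$ have unit coordinate vectors and $\lambda,\lambda'\le1/A_{\min}$ are known. It suffices to estimate $\|B\|_1$, where $B=\sqrt L\sqrt{L'}$, to error $\epsilon A_{\min}$. Note that $\|B\|_1\le A_{\max}\lesssim A_{\min}$.

Put $\Delta_k=\sqrt LP_k\sqrt{L'}$ and $B_k=\sqrt LQ_k\sqrt{L'}$, so that $B-B_k=\sum_{|i|>w}\Delta_{k+i}$. We have $\|\Delta_k\|\le\|L_{kk}\|^{1/2}\|L'_{kk}\|^{1/2}\le3R\theta_k$. By \eqref{eq:half},
\[
\|\Delta_k\|_{1/2}\le\|\sqrt LP_k\|_1\|P_k\sqrt{L'}\|_1=\hn{L_{kk}}\hn{L'_{kk}}\le\theta_k^{-1}N_k(L)N_k(L').
\]
Thus $\Delta_k$ obeys the bound \eqref{eq:block} for a diagonal block, with $N_k(L)+N_k(L')$ in place of $N_k(L)$. The argument of Appendix~\ref{app:local}, restricted to $i=i'$, gives
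\[
\sum_k\theta_k\,\dd\big((B-B_k)/\theta_k\big)^2\lesssim q^{-w/4}\Nb .
\]
Passing to the dilation \eqref{eq:dil} at most doubles $\dd$. Apply Lemma~\ref{lem:pert} to the dilations of $B/\theta_k$ and $B_k/\theta_k$, with the function $h$ of Appendix~\ref{app:norm}. For $S_w=\sum_k\theta_k\|h(|B_k|/\theta_k)\|_F^2$ this gives
\[
\big|S_w^{1/2}-\|B\|_1^{1/2}\big|\lesssim q^{-w/8}A_{\min}^{1/2}.
\]
So $q^w=\operatorname{poly}(R,1/\epsilon)$ again suffices.

It remains to estimate $S_w$. Let $H_k=(L'_{[k]}/\theta_k)^{1/2}$ and $G_k=H_k(L_{[k]}/\theta_k)H_k$. The operators $G_k$ and $B_k^\dagger B_k/\theta_k^2$ have the same nonzero eigenvalues, namely those of $L_{[k]}L'_{[k]}/\theta_k^2$. Put $g(y)=h(\sqrt{|y|})/y$, whose supremum and Lipschitz constant are $\lesssim1$. The $k$-th term of $S_w$ is the squared norm of
\[
\theta_k^{1/2}\vc\big(g(G_k)G_k\big)=\big(g(G_k)H_k\otimes H_k^\top\big)\,\theta_k^{-1/2}\vc(L_{[k]}).
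\]
The Lipschitz function $(\max(x,0)+\xi^2)^{1/2}$, capped beyond $x=3Rq^w$, approximates the square root to error $\xi$ on the spectrum of $L'_{[k]}/\theta_k$. By \eqref{eq:access} and (F3), the displayed vector can thus be block encoded with normalization $\operatorname{poly}(R,q^w)\,\nu$, with any inverse polynomial error. Since $\nu^2\lesssim A_{\min}$, sampling as in Appendix~\ref{app:norm} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}
\label{app:hard}

\begin{proof}
Let $\ell$ be polynomially bounded and at least as large as the size of the instance, $1/\delta$, and a large constant depending on $\zeta$. Put $\gamma=2^{-\ell}$. We may assume $\delta\le t\le1-\delta$, since otherwise the answer is determined.

\emph{Step 1: Amplification with few clean qubits.}
On $M=O(\ell/\delta^2)$ copies of the register of $U$, consider $\frac1{4M}\sum_{i=1}^M(2I+U_i+U_i^\dagger)$. It has a block encoding with normalization $1$ and $O(\log M)$ ancillas. A uniformly random eigenvalue of it is an average of $M$ independent variables in $[0,1]$ with mean $p$. By Hoeffding's inequality, all but a fraction $\gamma$ of the eigenvalues lie within $\delta/2$ of $p$.

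There is an even polynomial of degree $O(\ell/\delta)$, bounded by $1$ on $[-1,1]$, that is within $\gamma$ of $1$ on $[0,t-\delta/2]$ and within $\gamma$ of $0$ on $[t+\delta/2,1]$. Singular value transformation applies it with $O(\log M)$ ancillas in total \cite[Sec.~3]{GSLW}. Compile the result, to error $\gamma$, into a circuit $C$ of $G$ nearest-neighbor unitary gates with rational entries on a line of $v$ qubits. Here $G,v=\operatorname{poly}(\ell)$. Let $\Pi$ project its $a=O(\log\ell)$ ancillas onto zero. Then:
\begin{itemize}
\item For a yes instance, $\operatorname{Re}\langle z,Cz\rangle\ge(1-2\gamma)\|z\|^2$ on a subspace of the range of $\Pi$ of dimension at least $2^{v-a-1}$.
\item For a no instance, at most $\gamma2^v$ singular values of $\Pi C\Pi$ exceed $1/2$.
\end{itemize}

\emph{Step 2: A clock of constant bond dimension.}
Take $n=(G+1)v$ sites, numbered from $0$, each holding a marker qubit and a data qubit. Let $\ket\tau$ be the marker string whose only $1$ is at site $\tau$. Let $g_0=\Pi$ act on data qubits $0,\dots,v-1$. For $1\le i\le G$, let $g_{iv}$ be the $i$-th gate of $C$ translated by $iv$ sites. All other $g_\tau$ are the identity. With $S$ the cyclic shift of all sites, define
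\[
P=\sum_\tau\ket\tau\bra\tau\otimes I,\qquad W=S\sum_\tau\ket\tau\bra\tau\otimes g_\tau,\qquad H=P-\tfrac12(W+W^\dagger).
\]
Across any cut, $S$ has operator Schmidt rank at most $16$ and $P$ has rank at most $2$. The sum in $W$ has rank at most $6$. Indeed, the terms whose marker and gate lie on the left contribute $1$, those on the right contribute $1$, and at most one remaining term contributes at most $4$. Hence every linear combination of $H$ and $P$ has bond dimension at most $2+2\cdot96=194$. Its factors are found in polynomial time by Gaussian elimination on the explicit sum.

We now work on the range of $P$, which has dimension $n2^n$. There $0\preceq H\preceq2I$, and the mean eigenvalue of $H$ is $1$. Shifting the data back by $\tau$ sites when the marker is at $\tau$ is a unitary change of basis. It turns $W$ into
\[
\sum_\tau\ket{\tau+1\bmod n}\bra\tau\otimes\hat g_\tau,\qquad\hat g_0=\Pi,\quad\hat g_{n-1}\cdots\hat g_1=C .
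\]

\emph{Step 3: The spectrum of $H$.}
For a yes instance, let $z$ lie in the subspace of Step 1, tensored with the other data qubits. Put $x=\sum_{\tau=0}^{n-1}\ket\tau\otimes\hat g_{\tau-1}\cdots\hat g_0z$. Then $\|x\|^2=n\|z\|^2$ and
\[
\langle x,Hx\rangle=\|z\|^2-\operatorname{Re}\langle z,Cz\rangle\le\gamma\|x\|^2 .
\]
So at least a fraction $\phi=2^{-a-1}/n$ of the eigenvalues of $H$ are at most $\gamma$.

For a no instance, $W^{2n}$ is block diagonal in $\tau$, and each block is a product of contractions that contains $\Pi C\Pi$. So at most a fraction $\gamma$ of its singular values exceed $1/2$. If a unit vector $x$ has $\langle x,Hx\rangle\le1/(50n^2)$, then $\|Wx-x\|^2\le2\langle x,Hx\rangle\le1/(5n)^2$, and thus $\|W^{2n}x\|\ge3/5$. Hence at most a fraction $\gamma$ of the eigenvalues of $H$ are at most $1/(50n^2)$.

\emph{Step 4: The two states.}
Let $\eta=\phi/(n^2\ell^2)$. Since $\eta\ge1/\operatorname{poly}(\ell)$, we have $\gamma\le\eta/8$. Define the commuting states
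\[
\rho_0=\frac{H}{n2^n},\qquad\sigma_0=\frac{H+\eta P}{(1+\eta)\,n2^n}.
\]
Let $\lambda$ be a uniformly random eigenvalue of $H$, and put $\lambda'=(\lambda+\eta)/(1+\eta)$, so that $|\lambda-\lambda'|\le\eta$. Then $F=F(\rho_0,\sigma_0)$ satisfies $1-F=\frac12\mathbb E(\sqrt\lambda-\sqrt{\lambda'})^2$.

If $\lambda\le\gamma$, then $\lambda'\ge\eta/2$ and $(\sqrt\lambda-\sqrt{\lambda'})^2\ge\eta/8$. In general $(\sqrt\lambda-\sqrt{\lambda'})^2\le\min(\eta,\eta^2/\lambda)$. By Step 3,
\[
1-F\ge\phi\eta/16\quad\text{(yes)},\qquad1-F\le\tfrac12(\gamma\eta+50n^2\eta^2)\le26n^2\eta^2\quad\text{(no)}.
\]
Output $\rho_0^{\otimes J}$ and $\sigma_0^{\otimes J}$ with $J=\lceil16\ell/(\phi\eta)\rceil=\operatorname{poly}(\ell)$. Concatenating chains does not increase the bond dimension. For a yes instance $F^J\le e^{-\ell}$. For a no instance $1-F^{2J}\le52Jn^2\eta^2=O(1/\ell)$. The trace distance lies between $1-F^J$ and $(1-F^{2J})^{1/2}$ \cite{FvG}, which proves the theorem.
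\end{proof}

\section{Proof of Lemma \ref{lem:merge}}
\label{app:merge}

\begin{proof}
\emph{Part (i).} Append a new grade register that holds the sum of the two grades. It has $2\max(K,K')$ values. We suppress this isometry from the notation and take the new base scale to be $5\theta\theta'$. For the basis element $l_a\otimes l'_{a'}$ we must block encode
\[
\frac15\sum_{i+i'\ge0}\omega_{i+i'}\ket{i+i'}\otimes T_a^{(i)}\otimes T_{a'}'^{(i')}.
\]
Leaving aside the factor $1/5$, the terms with $i,i'\ge0$ sum to $B_+(Z_a\otimes Z'_{a'})$, and the terms with $i'<0$ sum to $Z_{a'}'^\dagger B_-Z_a$. Here
\[
B_+=\sum_{i,i'\ge0}\frac{\omega_{i+i'}}{\omega_i\omega_{i'}}\ket{i+i'}\bra{i,i'},\qquad
B_-=\sum_{1\le j\le i}\frac{\omega_{i-j}}{\omega_i\omega_j}\ket{i-j,j}\bra i,
\]
and $Z_{a'}'^\dagger$ acts on the index $j$ and on the second block. The terms with $i<0$ are symmetric to those with $i'<0$.

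The rows of $B_+$ have disjoint supports, and its entries are at most $\omega_i^{-1}+\omega_{i'}^{-1}$. So $\|B_+\|\le2\pi/\sqrt6\le3$. The columns of $B_-$ have disjoint supports and squared norms at most $\sum_{j\ge1}\omega_j^{-2}\le1$. So $\|B_-\|\le1$. The three parts have total normalization $5$, as required. The matrices $B_\pm$ cost $O(\max(K,K')^4)$ gates.

Up to the order of the registers, the new vector is $5^{-1/2}\Psi\otimes\Psi'$. Its block encoding has amplitude at least $1/9$, and Lemma~\ref{lem:amp} restores the bound on $\nu$.

By \eqref{eq:half}, $N(L_a\otimes L'_{a'})\le\sqrt5\,N(L_a)N(L'_{a'})$, so the new potential is $\lesssim\Nb\,\Nb'$. By the Hahn--Banach theorem there are Hermitian $F_a$ with $\|F_a\|\le1/A_{\min}$ and $\tr(F_aL(c))=c_a$, and likewise $F'_{a'}$. Testing against $F_a\otimes F'_{a'}$ gives, for $\|c\|=1$,
\[
\Big\|\sum_{a,a'}c_{aa'}L_a\otimes L'_{a'}\Big\|_1\ge A_{\min}A'_{\min}\max_{a,a'}|c_{aa'}|\ge A_{\min}A'_{\min}/R .
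\]
So the distortion is $\lesssim\chi\chi'$.

\emph{Part (ii).} Keep $E$ and replace $\theta$ by $R\theta$. The new operators $R^{-1}\sum_aB_{aa'}Z_a$ have normalization $1$ by (F1). The potential grows by at most $R^{1/2}$, and $A_{\min}$ shrinks by at most $\beta$. The new vector is $R^{-1/2}(B^\top\otimes I)\Psi$. By Lemma~\ref{lem:basic},
\[
\frac{\|(B^\top\otimes I)\Psi\|^2}{\|\Psi\|^2}\gtrsim\frac{\beta^{-2}A_{\min}^3/\Nb^2}{\Nb}\ge\beta^{-2}\cb^{-3}.
\]
Lemma~\ref{lem:amp} restores the bound on $\nu$ with $(R\beta\cb)^{O(1)}$ calls.
\end{proof}

\section{Proof of Lemma \ref{lem:regrade}}
\label{app:regrade}

\begin{proof}
\emph{Step 1: The test.}
The operator $Z=R^{-1}\sum_a\ket a\otimes Z_a$ has a block encoding with normalization $1$. Write
\[
\sin^2\Phi=Z^\dagger Z=R^{-2}\sum_a\sum_{j\ge0}\omega_j^2\,T_a^{(j)\dagger}T_a^{(j)}.
\]
This operator commutes with every $P_k$, and so does
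\[
G=\frac{\sin(m\Phi)}{m\sin\Phi}=\frac1m\sum_{|i|\le(m-1)/2}\cos(2i\Phi).
\]
By (F1) and (F2), both $G$ and $mZG$ have exact block encodings with normalization $1$. Hence $mZ_aG$ has one with normalization $R$. Since $\cos(2ix)=1-2\sin^2(ix)\ge1-2i^2\sin^2x$,
\begin{equation}\label{eq:G}
I-G^2\preceq2(I-G)\preceq m^2Z^\dagger Z .
\end{equation}

Define an isometry $V$ as follows. Copy the grade into a new register with $2K$ values. Apply the circuit for $G$ with fresh ancillas. Set a flag $y$ to $0$ if these ancillas are all zero, and to $1$ otherwise. Finally add $y$ to the new register, which becomes the grade register. All qubits are kept.

Let $V_y$ be the component of $V$ with flag $y$, and let $P'_k$ be the new grade projectors. Then
\[
V=V_0+V_1,\qquad P'_{k+y}V_y=V_yP_k,\qquad V_0=JG,\qquad V_1^\dagger V_1=I-G^2 .
\]
Here $J$ is the isometry that copies the grade and appends zeros. The operators $V_0$, $V_1$ and $J$ have block encodings with normalization $1$.

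\emph{Step 2: The new encoding.}
Set $E'=VE$ and $\theta'=2R\theta/m$. Since $q=m^2$,
\[
D'V_0=\frac{2R}{m}V_0D,\qquad D'V_1=2Rm\,V_1D .
\]
Therefore $2R\,T'_a=\sum_{y,y'}m^{1-y-y'}V_yT_aV_{y'}^\dagger$. Collecting the terms that raise the new grade by $j$,
\[
2R\,T_a'^{(j)}=mV_0T_a^{(j)}V_0^\dagger+m^{-1}V_1T_a^{(j)}V_1^\dagger+V_0T_a^{(j+1)}V_1^\dagger+V_1T_a^{(j-1)}V_0^\dagger .
\]
Let $S_-=\sum_{j\ge0}\frac{\omega_j}{\omega_{j+1}}\ket j\bra{j+1}$ and $S_+=\sum_{j\ge1}\frac{\omega_j}{\omega_{j-1}}\ket j\bra{j-1}$, which have norms at most $1$ and $2$. Using $T_a^{(-1)}=\frac12Z_a^\dagger\ket1$, we obtain
\[
2R\,Z'_a=V_0(mZ_aG)J^\dagger+m^{-1}V_1Z_aV_1^\dagger+V_0S_-Z_aV_1^\dagger+V_1S_+Z_aV_0^\dagger+\tfrac12\ket0\otimes V_1\big(Z_a^\dagger\ket1\big)V_0^\dagger .
\]
The five terms have normalizations at most $R,1,1,2,1$, whose sum is at most $2R$. So $Z'_a$ has an exact block encoding with normalization $1$.

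Next, $\Psi'_a=(2R)^{-1/2}(W\otimes\overline W)\Psi_a$ with $W=m^{1/4}V_0+m^{-1/4}V_1$. The operator $W$ has normalization $2m^{1/4}$, and its singular values are at least $m^{-1/4}$. The resulting block encoding of $\Psi'$ thus has amplitude at least $1/(12m)$, and Lemma~\ref{lem:amp} restores the bound on $\nu$. All new circuits make $\lesssim1$ calls to the old ones, so the size grows by a factor $\lesssim1$.

\emph{Step 3: The potential.}
Let $L=L(c)$ with $\|c\|=1$, and $L'=VLV^\dagger$. Then $L'P'_k=VL(P_kV_0^\dagger+P_{k-1}V_1^\dagger)$. By \eqref{eq:half} and Cauchy--Schwarz, the new potential of $L'$ satisfies
\begin{align}
N'(L')&\le\sqrt{2R/m}\,\sum_k\theta_k^{1/2}\hn{LP_kV_0^\dagger}+\sqrt{2Rm}\,\sum_k\theta_k^{1/2}\hn{LP_kV_1^\dagger}\nonumber\\
&\le\frac{N(L)}{2R}+\sqrt{2Rm}\,\Big(\sum_k\|LP_k\|_1\Big)^{1/2}\Big(\sum_k\theta_k\|V_1P_k\|_1\Big)^{1/2}.\label{eq:pot}
\end{align}
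The first sum in \eqref{eq:pot} is $\lesssim\Nb$ by \eqref{eq:b1}. For the second, \eqref{eq:G} gives $\|V_1P_k\|_1\le m\|ZP_k\|_1$. Since $Z$ contains only the parts of $T_a$ that do not lower the grade,
\[
\sum_k\theta_k\|V_1P_k\|_1\le\frac mR\sum_a\sum_{j\ge0}\omega_jq^{-j/2}\sum_k\|P_{k+j}L_aP_k\|_1 .
\]
For fixed $j$, the blocks $P_{k+j}L_aP_k$ lie in distinct block rows and distinct block columns, so their trace norms sum to at most $\|L_a\|_1$. The right side is therefore at most $2mA_{\max}$.

We have shown that $\Nb'\le\Nb/(2R)+R^{C'}(\Nb A_{\max})^{1/2}$ for an absolute constant $C'$. The last term is at most $\Nb/(2R)+R^{2C'+1}A_{\max}$, which proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:recond}}
\label{app:recond}

\begin{proof}
We may assume $\cb\ge R$. We describe one round, which reduces the distortion to $\lesssim\cb^{2/3}$.

\emph{Step 1: Correcting the scales.}
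Regrading leaves $A_{\min}$ and $A_{\max}$ unchanged, and $\Nb\le\cb A_{\max}$. So $\lceil\log_R\cb\rceil$ applications of Lemma~\ref{lem:regrade} give $\Nb\lesssim A_{\max}$. By \eqref{eq:b1} for the original encoding, we know a number $\kappa$ with $A_{\max}/A_{\min}\le\kappa\lesssim\cb$.

\emph{Step 2: Correcting the basis.}
Let $\Gamma$ be the reduced density matrix of the first register of $\Psi/\|\Psi\|$. It is real and symmetric, and $c^\top\Gamma c=\|\Psi(c)\|^2/\|\Psi\|^2$. Step 1 and \eqref{eq:b2} give $A_{\max}\lesssim\|\Psi\|^2\lesssim A_{\max}$. For a unit vector $c$, put $x=\|L(c)\|_1/A_{\max}\in[1/\kappa,1]$. Then \eqref{eq:b2} gives
\[
x^3\lesssim c^\top\Gamma c\lesssim x .
\]
Tomography of this register, with $\operatorname{poly}(R,\kappa)$ runs, yields a rational symmetric matrix $H$ within $1/(2\kappa)$ of $\Gamma+I/\kappa$ in spectral norm. We have $x^3+\kappa^{-1}\ge\kappa^{-1/3}x^2$ and $x+\kappa^{-1}\le2\kappa x^2$. By homogeneity, it follows for all $c\in\R^s$ that
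\begin{equation}\label{eq:white}
\kappa^{-1/3}\,\frac{\|L(c)\|_1^2}{A_{\max}^2}\lesssim c^\top Hc\lesssim\kappa\,\frac{\|L(c)\|_1^2}{A_{\max}^2}.
\end{equation}
Orthogonalize the standard basis with respect to $H$ in exact arithmetic, and rescale the vectors by powers of two. This gives a rational matrix $B$ for which $B^\top HB$ is diagonal with entries within a factor $4$ of each other. The eigenvalues of $H$ lie in $[1/(2\kappa),3]$, so after a common rescaling the singular values of $B$ lie in $[1/\beta,1]$ with $\beta=O(\sqrt\kappa)$.

Apply Lemma~\ref{lem:merge}(ii) with this $B$. The new distortion is $\lesssim\cb^{3/2}$. By \eqref{eq:white}, the new basis has $A_{\max}/A_{\min}\lesssim\kappa^{2/3}$.

\emph{Step 3: Iteration.}
Regrade $O(\log_R\cb)$ more times, so that again $\Nb\lesssim A_{\max}$. The distortion is now at most $R^{C_0}\cb^{2/3}$ for an absolute constant $C_0\ge1$. The round has multiplied the size by $\cb^{O(1)}$.

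Put $C_*=12C_0$. As long as $\cb\ge R^{C_*}$, a round replaces the bound $\cb$ by $\cb^{3/4}$. We repeat until the bound is at most $R^{C_*}$. Since $\sum_t(3/4)^t$ converges, the total growth in size is $\cb^{O(1)}$.
\end{proof}

\section{Proof of Theorem \ref{thm:enc}}
\label{app:enc}

\begin{proof}
For an interval $I$ of sites, let $\V_I$ be the real span of the entries of $\prod_{\ell\in I}M_\ell$. Then $\dim\V_I\le(4r)^2=\sqrt R$. If $I$ is split into two intervals $I_1,I_2$, then $\V_I\subseteq\V_{I_1}\otimes\V_{I_2}$. We process a balanced binary tree of intervals. At each node we keep an encoding of $\V_I$ with distortion at most $R^{C_*}$, together with the exact rational coordinates of the entries. If some $\V_I$ is zero, then so is $\V$, and we stop.

\emph{Leaves.}
Exact orthogonalization gives a rational basis with $\|c\|/2\le\|\sum_ac_al_a\|_F\le\|c\|$. Take $\theta=1$ and $K=2$, and let $E$ append the grade $0$. Then $Z_a$ and $\Psi$ are explicit, so (F1) gives an encoding of size $\operatorname{poly}(d,R)$. It has $\Nb\le d$ and $A_{\min}\ge1/2$. Apply Lemma~\ref{lem:recond} with $\cb=2d$. The size remains $\operatorname{poly}(d,R)$.

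\emph{Inner nodes.}
Apply Lemma~\ref{lem:merge}(i) to the two children, and compute the coordinates of the entries for $I$ in the product basis. Exact orthogonalization gives a rational matrix $B$ with singular values in $[1/2,1]$ whose columns have the same span as these coordinate vectors. Lemma~\ref{lem:merge}(ii) then gives an encoding of $\V_I$ with distortion at most $R^{2C_*+O(1)}$. Lemma~\ref{lem:recond} reduces it to $R^{C_*}$.

\emph{Cost.}
Each level multiplies the size by $R^{O(1)}$. At the root the size is $R^{O(\log n)}\operatorname{poly}(d)=n^{O(\log r)}\operatorname{poly}(d)$. Each inner node performs a constant number of exact linear algebra operations in dimension at most $R$, and each multiplies the bit length of the classical data by $R^{O(1)}$. The classical work is therefore within \eqref{eq:time}.

Measurements are needed only in Lemmas~\ref{lem:recond} and~\ref{lem:amp}, a total of $n_0=O(n\log d)$ times. Their results enter later circuits as classical constants, so their cost adds over the tree. We repeat each estimate until its failure probability is at most $10^{-3}/n_0$.

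Finally, $\nu$ at the root is a product of known numbers and of the ratios $\nu'/\nu$ from Lemma~\ref{lem:amp}, each occurring once. Taking $\xi$ to be a small multiple of $\epsilon/n_0$ in that lemma determines $\nu$ to relative error $\epsilon$.
\end{proof}

\section{Auxiliary Materials}
\label{app:aux}

\begin{lemma}\label{lem:pert}
For a matrix $\Delta$ define
\[
\dd(\Delta)=\min_{\Delta=\Delta_1+\Delta_2}\Big(\|\Delta_1\|_F+\sqrt{\rank\Delta_2}\Big).
\]
Then $\dd$ is subadditive, $\dd(\Delta^\dagger)=\dd(\Delta)$, and $\dd(\Delta)^2\le2\|\Delta\|_p^p$ for $0<p\le2$. Moreover, let $f$ have Lipschitz constant $\Lambda$ and vanish outside $[-t,t]$, where $t\ge1$. Then for all Hermitian $A$ and $B$,
\[
\|f(A)-f(B)\|_F\le10\Lambda t^2\,\dd(A-B).
\]
\end{lemma}

\begin{proof}
The first two properties follow from the definition. Splitting the singular values at $1$ gives $\dd(\Delta)^2\le2\sum_i\min(1,s_i(\Delta)^2)\le2\|\Delta\|_p^p$.

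Let $\varrho(x)=(x+\mathrm i)^{-1}$ and $A-B=\Delta_1+\Delta_2$. The difference
\[
\Omega=\varrho(A)-\varrho(B)=-\varrho(A)(\Delta_1+\Delta_2)\varrho(B)
\]
has spectral norm at most $2$. Let $\Pi$ project onto the range of $\varrho(A)\Delta_2$. Then $\|\Pi\Omega\|_F\le2\sqrt{\rank\Delta_2}$ and $\|(I-\Pi)\Omega\|_F\le\|\Delta_1\|_F$. Hence $\|\Omega\|_F\le2\dd(A-B)$.

We claim that $|f(x)-f(y)|\le5\Lambda t^2|\varrho(x)-\varrho(y)|$ for all real $x,y$. We may assume $|x|\le t$. Recall that $|\varrho(x)-\varrho(y)|=|x-y|/\sqrt{(1+x^2)(1+y^2)}$. If $|y|\le2t$, this is at least $|x-y|/(5t^2)$. If $|y|>2t$, it is at least $1/(4t)$, while $|f(x)-f(y)|\le\Lambda t$. This proves the claim.

Let $(\lambda_i,u_i)$ and $(\mu_j,v_j)$ be the eigenpairs of $A$ and $B$. Every function $g$ satisfies
\[
\|g(A)-g(B)\|_F^2=\sum_{i,j}|g(\lambda_i)-g(\mu_j)|^2\,|\langle u_i,v_j\rangle|^2 .
\]
Applying this to $f$ and to $\varrho$ gives $\|f(A)-f(B)\|_F\le5\Lambda t^2\|\Omega\|_F$.
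\end{proof}

The last lemma is ordinary amplitude amplification. We record it because the amplified vector is exact even though its amplitude is only estimated.

\begin{lemma}\label{lem:amp}
Let a vector $\Psi$ have a block encoding with normalization $\nu$, and suppose that its amplitude $x=\|\Psi\|/\nu$ is at least a known $x_0>0$. Let $0<\xi\le1/100$. After $\operatorname{poly}(1/x_0,1/\xi)$ runs, one obtains with high probability an exact block encoding of $\Psi$ with normalization $\nu'\le3\|\Psi\|$ that makes $O(1/x_0)$ calls. One also obtains $\nu'/\nu$ to relative error $O(\xi)$.
\end{lemma}

\begin{proof}
The ancillas return to zero with probability $x^2$, so sampling gives an estimate $\hat x$ of relative error $\xi$. If $\hat x>1/2$, keep the circuit. Otherwise let $t$ be the largest odd integer with $t\arcsin\hat x\le\pi/2$. Then $t\arcsin\hat x\ge\pi/6$, and $t\arcsin x$ differs from it by a relative error of at most $2\xi$. Hence $\sin(t\arcsin x)\ge1/3$. By (F2), $t$ calls give an exact block encoding of $\Psi$ with
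\[
\nu'=\frac{\nu x}{\sin(t\arcsin x)}\le3\|\Psi\| .
\]
Substituting $\hat x$ for $x$ in this formula changes $\nu'/\nu$ by a relative error $O(\xi)$.
\end{proof}

\end{document}
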